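\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{\textbf{Sharp entropy and approximation limits of norm-constrained factor analysis for mixed continuous and binary variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of the norm constraint that makes Gaussian-Grassmann factor analysis identifiable.
For $q$ binary variables, $k$ factors and common loading norm $c$, we prove that the conditional entropy of the binary variables given the factors is at most $\pi^2k/(3c^2)$, however large $q$ is.
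Long Guttman scales attain this bound up to an error per factor that is exponentially small in $1/c^2$.
We then derive a lower bound on the approximation error that depends only on two summaries of the population.
Let the binary variables have entropy $H$, and let the first principal component of the within-pattern correlation matrix of $p$ continuous variables explain a limiting fraction $\rho\in(0,1)$ of the variance.
If $k\log(2+q/k)\ll H\ll kp$, every norm-constrained model has Kullback-Leibler divergence at least $(1-o(1))H\bigl(\sqrt{1+3\kappa/(\pi^2k)}-1\bigr)$, where $\kappa=\rho/(1-\rho)$.
For every fixed $k$ and $\rho$, we construct populations that attain this bound.
Finally, we consider a one-factor population of $p\ge q$ normal variables with a fixed positive correlation and $q$ independent fair coins.
For large $q$ and all $k<q$, its smallest divergence is of order $q/k+(q(q-k)/k)^{1/3}$, so a bounded error requires $q-O(1)$ factors.
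\end{abstract}

\section{Introduction}
Factor analysis is useful when a few latent variables account for many observed ones.
In medical and psychological data, some of the observed variables are usually continuous and others binary.
A model for such data should have a tractable likelihood and identifiable parameters, and it should fit with a small number of factors.

Arai~\cite{Arai2025} addressed the first two requirements with a factor analysis based on the Gaussian-Grassmann distribution.
The observed distribution is a location model~\cite{Olkin1961} whose class probabilities form a low-rank Ising model.
All dimensionless loading vectors, continuous and binary, are required to have one common norm $c$.
This constraint was introduced in Ref.~\cite{Arai2022} to suppress improper solutions, and Ref.~\cite{Arai2025} uses it to prove identifiability.
The third requirement was examined numerically, with at most eight binary variables, and the reported fits were good.
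It is natural to ask whether these results can be strengthened by a guarantee of good fit for larger problems.

The related theory does not answer this question.
The latent variable representation of the Ising model is well known~\cite{Kruis2016}, and upper bounds on approximation error are available for Boltzmann machines with binary hidden units~\cite{Montufar2011}.
Closest to our work, Eldan~\cite{Eldan2020} bounded by a log-determinant the entropy that is lost when a measure is decomposed into a mixture.
For factor analysis, a bound of that type controls the information shared by the binary variables and the factors.
It does not control the entropy that remains once the factors are given.
We know of no earlier bound on this remainder that is independent of the number of binary variables, and of no earlier lower bound on the approximation error of the norm-constrained model.

We have two aims.
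The first is to bound the remaining entropy.
We show that it is at most $\pi^2/(3c^2)$ per factor, and that the constant is optimal.
The second is to find how well a norm-constrained model can fit a population.
Noisy binary variables force $c$ to be small, whereas continuous variables that stay correlated within each binary pattern force $c$ to be large.
We compute the asymptotic cost of this conflict with its sharp constant.
The resulting lower bound is not a worst-case statement, since it holds for every sequence of populations with the given entropy and residual correlation.

Section~\ref{sec:results} describes the model and states the bounds.
Section~\ref{sec:examples} gives explicit models that attain them, and Sec.~\ref{sec:conclusion} concludes.
The proofs are collected in the appendices.

\section{Limits of factor analysis under the norm constraint} \label{sec:results}

\subsection{Summary of the model}
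Let $\x\in\mathbb{R}^p$ and $\y\in\{0,1\}^q$ be the observed variables, and let $\z\in\mathbb{R}^k$ be the latent variable.
The model of Ref.~\cite{Arai2025} is
\begin{align}
 Q(\x,\y)&=Q_y(\y)\,\mathcal{N}(\x\mid\bm{\mu}_x+WG^T\y,\ \Sigma),\qquad \Sigma=\Psi+WW^T, \label{eq:model}\\
 Q_y(\y)&\propto\exp\Bigl(\mathbf{b}^T\y+\tfrac12\|G^T\y\|^2\Bigr). \label{eq:ising}
\end{align}
Here $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_p)$ is positive definite, $W$ is $p\times k$, and $G$ is $q\times k$ with rows $\g_j^T$.
The norm constraint requires every row of $\Psi^{-1/2}W$ and of $G$ to have the same norm $c\ge0$.
We write $\mathcal{M}_k$ for the set of distributions that satisfy it.
In such a model, the conditional correlation of two continuous variables given $\y$ has absolute value at most $c^2/(1+c^2)$.

Put $\ell(t)=\log(1+e^t)$, and let $\sigma=\ell'$ be the sigmoid function.
Up to an irrelevant translation, the latent variable satisfies $\z\mid\y\sim\mathcal{N}(G^T\y,I)$.
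Its density is therefore
\begin{align}
 Q_z(\z)\propto\exp\Bigl(-\tfrac12\|\z\|^2+\sum_{j=1}^q\ell(t_j)\Bigr),\qquad t_j=b_j+\g_j^T\z. \label{eq:prior}
\end{align}
Given $\z$, the $y_j$ are independent Bernoulli variables with means $\sigma(t_j)$.

Logarithms are natural, $H(\cdot)$ is the Shannon entropy, and $u_+=\max(u,0)$.
For a population $P$ of $(\x,\y)$ with binary marginal $P_y$, we define the approximation error
\begin{align}
 \Delta_k(P)=\inf_{Q\in\mathcal{M}_k}\KL(P\,\|\,Q).
\end{align}
This is a lower bound on the expected excess log-loss of any estimator with values in $\mathcal{M}_k$, at any sample size.

\subsection{Entropy of the binary variables}
For $c>0$, define
\begin{align}
 A(c)=\frac{\pi^2k}{3c^2},\qquad L(c)=k\log\Bigl(1+\frac{cq}{2k}\Bigr).
\end{align}

\begin{theorem} \label{thm:entropy}
Let $q,k\ge1$, let $\mathbf{b}$ be arbitrary, and let all rows of $G$ have norm $c>0$.
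Then
\begin{align}
 H(\y\mid\z)\le A(c),\qquad H(\y)\le A(c)+L(c).
\end{align}
The first inequality remains true if the rows only have norm at least $c$.
\end{theorem}

In ordinary binary factor analysis, each additional item can contribute its own noise, and $H(\y\mid\z)$ can grow linearly in $q$.
In the present model all items share a fixed amount of noise.
The reason is that the prior~(\ref{eq:prior}) depends on the items.
The proof, given in Appendix~\ref{app:entropy}, compares this prior with random translates of itself.
Infinitesimal translations give only $c^2\sum_j\E\,\sigma'(t_j)\le k$.
This does not suffice, because the entropy of a rare event is much larger than its variance.
We instead combine translations on infinitely many scales so that they reproduce the binary entropy function exactly.

\subsection{Approximation error}
A population whose entropy exceeds the bound of Theorem~\ref{thm:entropy} incurs a loss that is quadratic in the excess.

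\begin{theorem} \label{thm:quadratic}
Let $Q_y$ be a model~(\ref{eq:ising}) with row norm $c$, and let $0<\gamma\le c$.
Every distribution $P_y$ on $\{0,1\}^q$ satisfies
\begin{align}
 \KL(P_y\,\|\,Q_y)\ge\frac{\bigl(H(P_y)-A(\gamma)-L(\gamma)\bigr)_+^2}{2A(\gamma)}. \label{eq:quadratic}
\end{align}
\end{theorem}

For fixed $c$ and $k$ and an entropy proportional to $q$, this loss is of order at least $q^2$.
Predicting by coin tossing loses at most $q\log2$.
A reasonable fit must therefore have a small $c$, and the continuous variables are affected as well.

\begin{corollary} \label{cor:collapse}
For all $\eta,K>0$ there is a constant $C$ with the following property.
If $H(P_y)\ge\eta q$ and $Q\in\mathcal{M}_k$ satisfies $\KL(P_y\|Q_y)\le Kq$, then all conditional correlations of distinct continuous variables given $\y$ under $Q$ have absolute value at most $Ck/q$.
\end{corollary}

The corollary concerns conditional correlations only.
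Marginal correlations can be larger, because the mean of $\x$ moves with $\y$.

We next quantify the conflict.
Suppose that $P$ has finite second moments and that the within-pattern covariance matrix $\E\,\mathrm{Cov}(\x\mid\y)$ is positive definite.
Let $R$ be the corresponding correlation matrix, and put
\begin{align}
 \rho(P)=\lambda_{\max}(R)/p.
\end{align}
This is the fraction of the standardized residual variance explained by the first principal component.

\begin{theorem} \label{thm:price}
Consider any sequence of such populations with $\rho(P)\to\rho\in(0,1)$, and put $\kappa=\rho/(1-\rho)$ and $H=H(P_y)$.
The numbers $p$, $q$ and $k$ may vary along the sequence, subject to
\begin{align}
 \frac{H}{k\log(2+q/k)}\to\infty,\qquad \frac{H}{kp}\to0. \label{eq:regime}
\end{align}
Then
\begin{align}
 \Delta_k(P)\ge(1-o(1))\,H\,\Biggl(\sqrt{1+\frac{3\kappa}{\pi^2k}}-1\Biggr). \label{eq:price}
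\end{align}
\end{theorem}

Neither normality nor a factor structure is assumed for $P$.
For $\rho=1/2$, the bound is about $14\%$ of the entropy of the binary variables when $k=1$, and about $3.7\%$ when $k=4$.
For large $k$ it decreases only as $1/k$.

\subsection{Number of latent dimensions}
For one simple population we can find the order of the error for every $k<q$.
Fix $\kappa>0$, and let $P^\circ$ be the distribution under which $\x\sim\mathcal{N}(\bm{0},I+\kappa\one\one^T)$ and $\y$ consists of $q$ fair coins, independent of each other and of $\x$.
Without the norm constraint, this is the one-factor model with $\Psi=I$, $W=\sqrt{\kappa}\,\one$, $G=0$ and $\mathbf{b}=\bm{0}$.
Its continuous variables already have equal communalities.

\begin{theorem} \label{thm:coins}
There are constants $C$ and $q_0$, depending only on $\kappa$, such that for all $p\ge q\ge q_0$ and $1\le k<q$,
\begin{align}
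 C^{-1}r\le\Delta_k(P^\circ)\le Cr,\qquad r=\frac qk+\Bigl(\frac{q(q-k)}{k}\Bigr)^{1/3}.
\end{align}
\end{theorem}

The first term dominates up to $k\asymp\sqrt q$, and the second dominates afterwards.
With $k=q/2$ factors the error is still of order $q^{1/3}$.
It stays bounded only if $q-k$ does.
With $k=q+1$ the fit is exact, since each coin can be given its own factor.
Theorems~\ref{thm:price} and~\ref{thm:coins} are proved in Appendix~\ref{app:price}.

\section{Validation with explicit models} \label{sec:examples}
We now show that the constants in Theorems~\ref{thm:entropy}--\ref{thm:price} cannot be improved.
The calculations are in Appendix~\ref{app:guttman}.

\subsection{Guttman scales}
Let $\Gamma_{n,t}$ be the one-factor model~(\ref{eq:ising}) on $n$ items with
\begin{align}
 g_j=\sqrt t,\qquad b_j=-t\,(j-\tfrac12),\qquad j=1,\dots,n.
\end{align}
It has $\Gamma_{n,t}(\y)\propto e^{-t\,\mathrm{inv}(\y)}$, where $\mathrm{inv}(\y)$ counts the pairs $i<j$ with $y_i=0$ and $y_j=1$.
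It is thus a noisy Guttman scale~\cite{Guttman1944}.
Given the total score, it is a finite version of the blocking measure of the exclusion process, whose relation to product identities is described in Ref.~\cite{Balazs2018}.
Placing $k$ independent copies on orthogonal latent axes gives a $k$-factor model $\Gamma_{n,t}^{\otimes k}$ with $q=kn$ and $c^2=t$.

Put $\tau=4\pi^2/c^2$ and
\begin{align}
 \varepsilon(c)=\sum_{i\ge1}\Bigl[\frac{\tau i}{e^{\tau i}-1}+\log(1-e^{-\tau i})\Bigr].
\end{align}
As $c\to0$, we have $\varepsilon(c)\sim(\tau-1)e^{-\tau}$.

\begin{proposition} \label{prop:guttman}
Fix $k$ and $c>0$.
Under $\Gamma_{n,c^2}^{\otimes k}$, as $n\to\infty$,
\begin{align}
 H(\y\mid\z)&\ge A(c)-k\,\varepsilon(c)-o(1),\\
 H(\y)&=A(c)+L(c)-k\Bigl(\tfrac12\log\tfrac{\pi e}{2}+\varepsilon(c)\Bigr)+o(1).
\end{align}
\end{proposition}

Numerically, $\varepsilon(1)<3\times10^{-16}$ and $\varepsilon(2)<5\times10^{-4}$.
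At $c=1$, the supremum of the conditional entropy per factor therefore equals $\pi^2/3$ to within $3\times10^{-16}$.
At both values of $c$, the bound on the total entropy is attained for long scales to within $0.73$ per factor.

\subsection{Populations with the smallest error}
Fix $k$ and $\rho\in(0,1)$, and put
\begin{align}
 \kappa=\frac{\rho}{1-\rho},\qquad a=\frac{3\kappa}{\pi^2k},\qquad s=\frac{1}{\sqrt{1+a}},\qquad t=n^{-1/2},\qquad p=n.
\end{align}
Let $S_1$ be the total score on the first of $k$ scales of length $n$.
We define a population $P_n$ and a model $Q_n$ by
\begin{align}
 P_n:&\quad \y\sim\Gamma_{n,st}^{\otimes k},\qquad \x\mid\y\sim\mathcal{N}(tS_1\one,\ I+\kappa\one\one^T),\\
 Q_n:&\quad \y\sim\Gamma_{n,t}^{\otimes k},\qquad\ \x\mid\y\sim\mathcal{N}(tS_1\one,\ I+t\one\one^T).
\end{align}
Let $\e_i$ denote the standard basis vectors.
The model $Q_n$ belongs to $\mathcal{M}_k$, with $c^2=t$, $\Psi=I$ and $W=\sqrt t\,\one\e_1^T$.
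For large $n$, the population $P_n$ is an unconstrained model~(\ref{eq:model}) with $k+1$ factors, in which every row of $W$ equals $\sqrt{t/s}\,\e_1^T+\sqrt{\kappa-t/s}\,\e_{k+1}^T$.

\begin{proposition} \label{prop:sharp}
The populations $P_n$ satisfy the assumptions of Theorem~\ref{thm:price}, and
\begin{align}
 \Delta_k(P_n)\sim\KL(P_n\,\|\,Q_n)\sim H\,(\sqrt{1+a}-1).
\end{align}
For the binary marginals of $P_n$ and $Q_n$, the ratio of the two sides of Eq.~(\ref{eq:quadratic}) with $\gamma=c$ tends to one.
\end{proposition}

\subsection{Separate norms for the two types of variables}
Both $P^\circ$ and $P_n$ are represented exactly, with $1$ and $k+1$ factors respectively, if the continuous rows have a common norm $c_x$ and the binary rows have another common norm $c_y$.
Their approximation error is therefore caused by the single equation $c_x=c_y$.

When the number of factors is less than $\min(p,q)$, this equation is not needed for identifiability.
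To see this, we apply the smallest-eigenvalue argument of Ref.~\cite{Arai2025} to each block.
The distribution determines $\bm{\mu}_x$, $\Sigma$, $WG^T$, $\mathbf{b}+\frac12c_y^2\one$ and the off-diagonal part of $GG^T$.
The smallest eigenvalue of that off-diagonal part is $-c_y^2$.
The smallest eigenvalue of the correlation matrix of $\Sigma$ is $1/(1+c_x^2)$, and $\Psi=\mathrm{diag}(\Sigma)/(1+c_x^2)$.
Hence $\mathbf{b}$, $\Psi$, $WW^T$ and $GG^T$ are also determined, and $(W,G)$ is unique up to a common orthogonal transformation.

\section{Conclusions} \label{sec:conclusion}
We proved that a factor with loading norm $c$ can support at most $\pi^2/(3c^2)$ of conditional entropy in the binary variables, and that this constant is optimal.
Under the norm constraint, the same $c$ limits the residual correlation of the continuous variables.
In the regime~(\ref{eq:regime}), the resulting loss is at least the right-hand side of Eq.~(\ref{eq:price}).
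For fixed $k$, no larger bound in terms of $H$ and $\rho$ is possible.
For the one-factor population $P^\circ$, a bounded loss requires almost as many factors as there are binary variables.
The identifiability result of Ref.~\cite{Arai2025} thus cannot be accompanied by a general guarantee of good fit with few factors.

Our bounds concern many binary variables, and they do not conflict with the good fits reported for small $q$.
For larger problems they suggest using separate norms for the two types of variables.
We have not studied improper solutions of that relaxed model.
We have also not determined the best constant in Theorem~\ref{thm:price} within the subclass of populations whose entropy is a fixed positive multiple of $q$.

\appendix

\section{Proof of the entropy bounds} \label{app:entropy}

\subsection{Proof of Theorem~\ref{thm:entropy}}
The entropy of a Bernoulli variable with mean $\sigma(t)$ is $\phi(t)=\ell(t)-t\sigma(t)$.
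Let $\xi$ have the Laplace density $\frac12e^{-|u|}$, and put
\begin{align}
 d_n(t)=\E\,\ell(t+\xi/n)-\ell(t).
\end{align}
The next identity is an analytic form of the known self-decomposability of the logistic distribution~\cite{Jurek2004}.
We give a direct proof.

\begin{lemma} \label{lem:identity}
For every real $t$, we have $\phi(t)=2\sum_{n\ge1}d_n(t)$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Taylor's formula with integral remainder gives $d_n=\sigma'*K_n$, where
\begin{align}
 K_n(u)=\E\,(\xi/n-|u|)_+=\frac{e^{-n|u|}}{2n}.
\end{align}
Since $\int K_n=n^{-2}$, the series $\sum_nd_n$ converges uniformly and in $L^1$.
With the convention $\hat F(\omega)=\int F(t)e^{i\omega t}dt$, the logistic density $\sigma'$ has transform $\chi(\omega)=\pi\omega/\sinh\pi\omega$.
The transform of $2\sum_nd_n$ is therefore
\begin{align}
 \chi(\omega)\sum_{n\ge1}\frac{2}{n^2+\omega^2}=\chi(\omega)\,\frac{\pi\omega\coth\pi\omega-1}{\omega^2}=-\frac{\chi'(\omega)}{\omega}.
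\end{align}
The function $\phi$ is integrable and satisfies $\phi'(t)=-t\sigma'(t)$, so $\hat\phi(\omega)=-\chi'(\omega)/\omega$ as well.
Both functions are continuous, and hence they coincide.
\end{proof}

For any $\mathbf{a}\in\mathbb{R}^k$, the divergence between $Q_z$ and its translate $Q_z(\cdot+\mathbf{a})$ is nonnegative.
By Eq.~(\ref{eq:prior}), this says that
\begin{align}
 \sum_{j=1}^q\E\bigl[\ell(t_j+\g_j^T\mathbf{a})-\ell(t_j)\bigr]\le\mathbf{a}^T\E\z+\tfrac12\|\mathbf{a}\|^2. \label{eq:shift}
\end{align}
We choose the translation at random, using the representation of the Laplace distribution as a normal scale mixture~\cite{Andrews1974}.
Let $\bm{\zeta}=\sqrt{2V}\,\mathbf{N}$, where $V$ is standard exponential, $\mathbf{N}\sim\mathcal{N}(\bm{0},I_k)$, and $V$, $\mathbf{N}$, $\z$ are independent.
The projection of $\bm{\zeta}$ on any unit vector has characteristic function $1/(1+\omega^2)$, and so has the law of $\xi$.
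Moreover, $\E\bm{\zeta}=\bm{0}$ and $\E\|\bm{\zeta}\|^2=2k$.

Set $\mathbf{a}=\bm{\zeta}/(cn)$ in Eq.~(\ref{eq:shift}) and average.
The variable $\g_j^T\mathbf{a}$ has the law of $(\|\g_j\|/c)\,\xi/n$.
By convexity, $\E\,\ell(t+u\xi)$ is nondecreasing in $u\ge0$.
Thus, whenever all $\|\g_j\|\ge c$,
\begin{align}
 \sum_{j=1}^q\E\,d_n(t_j)\le\frac{k}{c^2n^2}.
\end{align}
Conditional independence and Lemma~\ref{lem:identity} now give
\begin{align}
 H(\y\mid\z)=\sum_{j=1}^q\E\,\phi(t_j)\le\frac{2k}{c^2}\sum_{n\ge1}\frac1{n^2}=A(c).
\end{align}

It remains to bound the mutual information $I(\y;\z)=H(\y)-H(\y\mid\z)$.
This step is the usual Gaussian channel estimate, similar to the log-determinant bounds of Ref.~\cite{Eldan2020}.
Put $C_y=\mathrm{Cov}(\y)$, and let $s_1,\dots,s_k$ be the singular values of $C_y^{1/2}G$, padded with zeros if necessary.
Since $\mathrm{Tr}\,C_y\le q/4$, we have $\sum_is_i\le\|C_y^{1/2}\|_F\|G\|_F\le cq/2$.
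The normal distribution maximizes entropy for a given covariance, so
\begin{align}
 I(\y;\z)\le\tfrac12\log\det(I+G^TC_yG)\le\sum_{i=1}^k\log(1+s_i)\le L(c).
\end{align}
The last step uses the concavity of the logarithm.
Theorem~\ref{thm:entropy} is proved.

\subsection{Proof of Theorem~\ref{thm:quadratic} and Corollary~\ref{cor:collapse}}
For $u>0$, put
\begin{align}
 F(u)=\log\sum_{\y}Q_y(\y)^u,\qquad Q^{(u)}(\y)=Q_y(\y)^ue^{-F(u)}.
\end{align}
The distribution $Q^{(u)}$ is again a model~(\ref{eq:ising}), with parameters $(u\mathbf{b},\sqrt u\,G)$.
Its entropy $F(u)-uF'(u)$ is nonincreasing in $u$, because $F$ is convex.
Write $A=A(\gamma)$ and $L=L(\gamma)$.
For $u\le1$, Theorem~\ref{thm:entropy} gives
\begin{align}
 H(Q^{(u)})\le H(Q^{(u\gamma^2/c^2)})\le A/u+L.
\end{align}
Let $v\ge0$ and $s=1/(1+v)$.
Since $F(1)=0$ and $(F/u)'=-H(Q^{(u)})/u^2$, we obtain
\begin{align}
 \frac{F(s)}{s}=\int_s^1\frac{H(Q^{(u)})}{u^2}\,du\le A\Bigl(v+\frac{v^2}{2}\Bigr)+Lv.
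\end{align}
The inequality $\KL(P_y\|Q^{(s)})\ge0$ reads $-\E_P\log Q_y\ge(H(P_y)-F(s))/s$.
Therefore
\begin{align}
 \KL(P_y\,\|\,Q_y)\ge\bigl(H(P_y)-A-L\bigr)v-\tfrac12Av^2.
\end{align}
Maximizing over $v\ge0$ proves Theorem~\ref{thm:quadratic}.

For the corollary, choose $C_0$ such that $\pi^2/(3C_0)\le\eta/4$ and $3\eta^2C_0/(8\pi^2)>K$.
Next choose $0<\delta\le1/C_0$ such that $u\log(1+1/(2u))\le\eta/4$ for $0<u\le\delta$.
Suppose that $k\le\delta q$ and $c^2\ge C_0k/q$, and take $\gamma^2=C_0k/q\le1$.
Then $A(\gamma)$ and $L(\gamma)$ are both at most $\eta q/4$, and Theorem~\ref{thm:quadratic} gives a divergence larger than $Kq$.
Hence $c^2<C_0k/q$ whenever $k\le\delta q$.
The corollary follows with $C=1/\delta$, since it is trivial for $k>\delta q$.

\section{Proof of the bounds on the approximation error} \label{app:price}
We split the divergence as
\begin{align}
 \KL(P\,\|\,Q)=B+D,\qquad B=\KL(P_y\,\|\,Q_y),\qquad D=\E_P\,\KL(P_{x|y}\,\|\,Q_{x|y}).
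\end{align}
Throughout this appendix, $f(\alpha)=\alpha-1-\log\alpha$.

\subsection{The continuous part}
The following lemma shows that a small $c$ is costly, however the unique variances are chosen.

\begin{lemma} \label{lem:continuous}
Consider a sequence of populations and norm-constrained models with $p\to\infty$, $\rho(P)\to\rho\in(0,1)$ and $D=o(p)$.
Put $\kappa=\rho/(1-\rho)$.
Then eventually $c>0$, and there are positive numbers $\alpha_1$ such that
\begin{align}
 f(\alpha_1)\le2D,\qquad \alpha_1=O(1+D),\qquad \alpha_1\ge(1-o(1))\,\kappa/c^2.
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Rescaling the coordinates of $\x$ preserves $c$ and $D$, so we may assume that $\E\,\mathrm{Cov}(\x\mid\y)=R$.
The conditional cross entropy of $P$ relative to $Q$ is at least $\frac12\log\det(2\pi\Sigma)+\frac12\mathrm{Tr}(\Sigma^{-1}R)$.
The conditional differential entropy of $P$ is at most $\frac12\log\det(2\pi eR)$.
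If $\alpha_1\ge\dots\ge\alpha_p$ are the eigenvalues of $\Sigma^{-1}R$, it follows that
\begin{align}
 \sum_{i=1}^pf(\alpha_i)\le2D. \label{eq:stein}
\end{align}
This gives the first two assertions.

Let $\lambda=\rho(P)p$, which eventually exceeds one, and let $\mathbf{v}$ be a corresponding unit eigenvector of $R$.
The matrix $R'=R-\lambda\mathbf{v}\mathbf{v}^T$ is positive semidefinite, and its kernel is spanned by $\mathbf{v}$.
Since $\lambda>1$, the vector $\mathbf{v}$ does not lie on a coordinate axis.
The diagonal elements $R'_{ii}=1-\lambda v_i^2$ are therefore positive.
The norm constraint implies $\Psi\preceq\Sigma\preceq(1+c^2p)\Psi$, and thus
\begin{align}
 \alpha_1\ge\lambda\,\mathbf{v}^T\Sigma^{-1}\mathbf{v}\ge\frac{\lambda}{1+c^2p}\sum_i\frac{v_i^2}{\psi_i}. \label{eq:alpha}
\end{align}

We now show that few of the $\psi_i$ can be much larger than $R'_{ii}$.
Let $\beta_1\ge\dots\ge\beta_p\ge0$ be the eigenvalues of $\Psi^{-1}R'$.
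They are at least the corresponding eigenvalues of $\Sigma^{-1}R'$.
Rank-one interlacing then gives $\beta_i\ge\alpha_{i+1}$ for $i<p$.
Put $\delta_i=(1-R'_{ii}/\psi_i)_+$.
The diagonal of $\Psi^{-1/2}R'\Psi^{-1/2}$ is majorized by its eigenvalues, and $(1-\alpha)_+^2\le2f(\alpha)$.
By Eq.~(\ref{eq:stein}) and the Cauchy-Schwarz inequality,
\begin{align}
 \sum_i\delta_i\le\sum_i(1-\beta_i)_+\le1+\sum_i(1-\alpha_i)_+\le1+2\sqrt{pD}=o(p).
\end{align}
Since $v_i^2\le1/\lambda$, we get $\sum_iv_i^2(1-\delta_i)=1-o(1)$.
Also $1/\psi_i\ge(1-\delta_i)/R'_{ii}$, and
\begin{align}
 \sum_iv_i^2R'_{ii}=1-\lambda\sum_iv_i^4\le1-\rho(P).
\end{align}
A second use of the Cauchy-Schwarz inequality gives
\begin{align}
 \sum_i\frac{v_i^2}{\psi_i}\ge\frac{\bigl(\sum_iv_i^2(1-\delta_i)\bigr)^2}{\sum_iv_i^2(1-\delta_i)R'_{ii}}\ge\frac{1-o(1)}{1-\rho}.
\end{align}
Substitution in Eq.~(\ref{eq:alpha}) yields $\alpha_1\ge(1-o(1))\kappa/(c^2+1/p)$.
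Since $\alpha_1=o(p)$, we must have $c^2p\to\infty$, and the last assertion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
Put $a=3\kappa/(\pi^2k)$ and $T=H(\sqrt{1+a}-1)$.
Then $T\asymp H/k$, and Eq.~(\ref{eq:regime}) gives $T\to\infty$ and $T=o(p)$.
It suffices to treat subsequences along which we are given models $Q\in\mathcal{M}_k$ with $\KL(P\|Q)\le T$.

Lemma~\ref{lem:continuous} applies to these models.
Since $\kappa/c^2=aA(c)$ and $\alpha_1=O(T)$, it gives
\begin{align}
 D\ge(1-o(1))\,\tfrac12aA(c)-O(\log T).
\end{align}
If $c>1$, Theorem~\ref{thm:quadratic} with $\gamma=1$ gives $B\ge(1-o(1))\,3H^2/(2\pi^2k)$, which eventually exceeds $T$.
We may therefore assume that $c\le1$.
Then $H'=H-L(c)$ satisfies $H'\sim H$.

For every $A>0$,
\begin{align}
 \frac{aA}{2}+\frac{(H'-A)_+^2}{2A}\ge H'(\sqrt{1+a}-1).
\end{align}
For $A\le H'$, the left-hand side equals $(1+a)A/2+H'^2/(2A)-H'$, and the claim is the inequality of arithmetic and geometric means.
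For $A>H'$, it follows from $a/2\ge\sqrt{1+a}-1$.
Theorem~\ref{thm:quadratic} with $\gamma=c$ now gives $B+D\ge(1-o(1))T$, as required.

\subsection{Proof of Theorem~\ref{thm:coins}}
Put $m=q(q-k)/k$, so that $1\le m\le q^2$ and $r=q/k+m^{1/3}\le2q$.
Let $\s=2\y-\one$ and $J=GG^T-c^2I$.
The matrix $J$ has zero diagonal.
Since $P^\circ_y$ is uniform,
\begin{align}
 B=\log\E\exp\bigl(\mathbf{h}^T\s+\tfrac18\s^TJ\s\bigr), \label{eq:B}
\end{align}
where $\s$ is uniform on $\{\pm1\}^q$ and $\mathbf{h}=\frac12\mathbf{b}+\frac14GG^T\one$.

We first need a bound that remains useful when $c$ is too small for Theorem~\ref{thm:quadratic}.
Its proof uses a row-by-row form of the Welch bound~\cite{Welch1974}.

\begin{lemma} \label{lem:welch}
There is an absolute constant $\delta>0$ such that $B\ge\delta\min(\gamma^4m,q)$ whenever $0<\gamma\le\min(c,1)$.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
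By the symmetry $\s\to-\s$, dropping $\mathbf{h}$ cannot increase Eq.~(\ref{eq:B}).
Since $\E\,\s^TJ\s=0$, shrinking $J$ by a scalar factor cannot increase it further.
We may thus assume that $\mathbf{h}=\bm{0}$ and $c=\gamma\le1$.

Fix $U\subseteq\{1,\dots,q\}$.
For $i\in U$, put $u_i=\frac14\sum_{j\notin U}J_{ij}s_j$, and let $\theta_i$ be $u_i/4$ clipped to $[-1,1]$.
Define a trial distribution in which the $s_j$ with $j\notin U$ are uniform and, given these, the $s_i$ with $i\in U$ are independent with means $\theta_i$.
Its divergence from the uniform distribution is at most $\sum_{i\in U}\E\theta_i^2$.
Because $J\succeq-I$, the trial expectation of $\s^TJ\s/8$ is at least $\sum_{i\in U}\E(\theta_iu_i-\theta_i^2/8)$.
The Gibbs variational principle gives
\begin{align}
 B\ge\sum_{i\in U}\E\bigl(\theta_iu_i-2\theta_i^2\bigr)\ge\frac18\sum_{i\in U}\E\min(u_i^2,16).
\end{align}
Now average over a uniformly random $U$, and put $r_i^2=\sum_jJ_{ij}^2$.
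Given $i\in U$, the variable $u_i$ is a weighted sum of independent variables taking the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.
Hence $\E u_i^2=r_i^2/32$ and $\E u_i^4\le3(\E u_i^2)^2$.
By the Paley-Zygmund inequality, $u_i^2\ge r_i^2/64$ with probability at least $1/12$.
It follows that $B$ is at least an absolute positive constant times $\sum_i\min(r_i^2,1)$.

Let $\Pi$ be the orthogonal projection on the column space of $G$, and put $w_i=\Pi_{ii}$, so that $\sum_iw_i\le k$.
From $c^2=(\Pi\e_i)^TGG^T\e_i$ we obtain $c^4\le w_i(c^4+r_i^2)$, that is,
\begin{align}
 r_i^2\ge c^4(1-w_i)/w_i.
\end{align}
If $k\le q/4$, at least $q/2$ indices satisfy $w_i\le2k/q\le1/2$, and these have $r_i^2\ge c^4q/(4k)$.
If $k>q/4$, then $\sum_i\min(r_i^2,1)\ge c^4\sum_i(1-w_i)\ge c^4(q-k)\ge c^4m/4$.
In both cases, $\sum_i\min(r_i^2,1)\ge\frac18\min(c^4m,q)$.
\end{proof}

\paragraph{Lower bound.}
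If the lower bound fails, there is a sequence of models with $q\to\infty$ and $B+D=o(r)$.
Then $D=o(p)$ and $\rho(P^\circ)\to\kappa/(1+\kappa)$, so Lemma~\ref{lem:continuous} applies.
After passing to a subsequence, one of the following two cases holds throughout.

Suppose first that $k\ge\sqrt q$, in which case $r\le3m^{1/3}$.
Put $\gamma^2=\min(1,\kappa/8)\,m^{-1/3}$.
If $c\ge\gamma$, Lemma~\ref{lem:welch} bounds $B$ below by a positive constant times $m^{1/3}$.
If $c<\gamma$, then eventually $\alpha_1\ge\kappa/(2c^2)\ge4m^{1/3}\ge4$.
Since $f(\alpha)\ge\alpha/4$ for $\alpha\ge4$, we get $D\ge m^{1/3}/2$.
Both alternatives contradict $B+D=o(r)$.

Suppose next that $k<\sqrt q$, in which case $r\le2q/k$ and $q/k\to\infty$.
Lemma~\ref{lem:continuous} gives $1/c^2=O(1+D)=o(q/k)$.
We can therefore apply Theorem~\ref{thm:quadratic} with $\gamma^2=10k/q$.
Here $A(\gamma)=\pi^2q/30$, $L(\gamma)=o(q)$ and $H(P^\circ_y)=q\log2$.
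Since $\pi^2/30<\log2$, the divergence $B$ is at least a positive constant times $q$.
This is again a contradiction.

\paragraph{Upper bound.}
For every $k\le q$ there is a real $q\times k$ matrix $\hat G$ with unit rows and $\hat G^T\hat G=(q/k)I$; see Ref.~\cite{Goyal2001}.
Take
\begin{align}
 c^2=\min(\kappa,\ k/q,\ m^{-1/3}),\qquad G=c\hat G,\qquad W=c\one\e_1^T,\qquad \Psi=I,
\end{align}
together with $\mathbf{b}=-\frac12GG^T\one$ and $\bm{\mu}_x=-\frac12WG^T\one$.
Then $\mathbf{h}=\bm{0}$, the eigenvalues $\lambda_i$ of $J$ lie in $[-1,1]$, and $\sum_i\lambda_i^2=c^4m$.

Let $\s'$ be an independent copy of $\s$.
The decoupling inequality~\cite[Theorem 6.1.1]{Vershynin2018} states that $\E\,\Phi(\s^TJ\s)\le\E\,\Phi(4\s^TJ\s')$ for convex $\Phi$ and a matrix $J$ with zero diagonal.
Using $\cosh u\le e^{u^2/2}$ twice, we can then replace $\s$ and $\s'$ by independent standard normal vectors.
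This gives
\begin{align}
 B\le\log\E\,e^{\s^TJ\s'/2}\le-\frac12\sum_i\log\Bigl(1-\frac{\lambda_i^2}{4}\Bigr)\le\frac{c^4m}{4}\le\frac{m^{1/3}}{4}.
\end{align}
The conditional mean of $\x$ under the model is $\frac c2(\e_1^TG^T\s)\one$.
The formula for the divergence of normal distributions and the inequality $c^2\le\kappa$ give
\begin{align}
 D=\frac12f\Bigl(\frac{1+\kappa p}{1+c^2p}\Bigr)+\frac{c^2p}{8(1+c^2p)}\,\E(\e_1^TG^T\s)^2\le\frac{\kappa}{2c^2}+\frac18.
\end{align}
Thus $B+D=O(r)$, and Theorem~\ref{thm:coins} is proved.

\section{Calculations for Guttman scales} \label{app:guttman}
If $S=\sum_jy_j$, then $\mathrm{inv}(\y)=\sum_jjy_j-S(S+1)/2$.
This gives the form of $\Gamma_{n,t}$ stated in Sec.~\ref{sec:examples}.
The generating function of inversions among patterns with a fixed total is a Gaussian binomial coefficient~\cite[Chapter 3]{Andrews1976}, so
\begin{align}
 Z_n(t)\equiv\sum_{\y}e^{-t\,\mathrm{inv}(\y)}=\sum_{S=0}^n\ \prod_{i=1}^S\frac{1-e^{-t(n-S+i)}}{1-e^{-ti}}.
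\end{align}
Define $\Lambda(t)=-\sum_{i\ge1}\log(1-e^{-ti})$.
For an integer $d\ge0$, the tail of this series satisfies
\begin{align}
 -\sum_{i>d}\log(1-e^{-ti})=\sum_{j\ge1}\frac{e^{-tjd}}{j(e^{tj}-1)}\le\frac{\pi^2}{6t}e^{-td}.
\end{align}
Every term of $Z_n(t)$ is at most $e^{\Lambda(t)}$.
Keeping only the terms with $d\le S\le n-d$ for the lower bound, we obtain, for $d\le n/2$,
\begin{align}
 \Lambda(t)-\frac{\pi^2}{3t}e^{-td}+\log(n-2d+1)\le\log Z_n(t)\le\Lambda(t)+\log(n+1). \label{eq:Z}
\end{align}
We also use the transformation law of the Dedekind eta function~\cite[Chapter 3]{Apostol1990} in the form
\begin{align}
 \Lambda(t)=\frac{\pi^2}{6t}+\frac12\log\frac{t}{2\pi}-\frac{t}{24}+\Lambda\Bigl(\frac{4\pi^2}{t}\Bigr). \label{eq:eta}
\end{align}
Finally, recall that when differentiable convex functions converge pointwise on an open interval to a differentiable function, their derivatives converge as well.

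\subsection{Proof of Proposition~\ref{prop:guttman}}
All quantities are additive over the $k$ scales, so we take $k=1$.
Equation~(\ref{eq:Z}) with $d=\lfloor\sqrt n\rfloor$ shows that $\log Z_n(t)-\log n\to\Lambda(t)$ for every $t>0$.
The entropy of $\Gamma_{n,t}$ is $\log Z_n-t(\log Z_n)'$.
At $t=c^2$, convexity and Eq.~(\ref{eq:eta}) give
\begin{align}
 H(\y)&=\log n+\Lambda(t)-t\Lambda'(t)+o(1)\notag\\
 &=\log(cn)+\frac{\pi^2}{3c^2}-\frac12\log(2\pi e)-\varepsilon(c)+o(1). \label{eq:HG}
\end{align}
Since $L(c)=\log(cn/2)+o(1)$, this is the second assertion.

The latent variable is $z=cS+N$, with $N$ standard normal and $0\le S\le n$.
Comparing its density with the density proportional to $\exp(-\mathrm{dist}(z,[0,cn])/\sqrt n)$ bounds its differential entropy by
\begin{align}
 \log(cn+2\sqrt n)+\E|N|/\sqrt n=\log(cn)+o(1).
\end{align}
Hence $I(\y;z)\le\log(cn)-\frac12\log(2\pi e)+o(1)$.
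Subtracting this from Eq.~(\ref{eq:HG}) gives the first assertion.

\subsection{Proof of Proposition~\ref{prop:sharp}}
Let $t=n^{-1/2}$ and $F_n(u)=t\log Z_n(ut)$.
Equation~(\ref{eq:Z}) with $d=\lfloor n/2\rfloor$ and Eq.~(\ref{eq:eta}) show that $F_n(u)\to\pi^2/(6u)$ for every $u>0$.
By convexity, $F_n'(u)\to-\pi^2/(6u^2)$.
With $A=\pi^2k/(3t)$, the entropy of $\y$ under $P_n$ and the binary part of the divergence are
\begin{align}
 H&=\frac kt\bigl(F_n(s)-sF_n'(s)\bigr)\sim\frac As,\\
 B&=\frac kt\bigl(F_n(1)-F_n(s)-(1-s)F_n'(s)\bigr)\sim\frac A2\Bigl(\frac1s-1\Bigr)^2.
\end{align}
Thus $H\asymp\sqrt n$, and Eq.~(\ref{eq:regime}) holds.
Also $\rho(P_n)=(1+\kappa p)/((1+\kappa)p)\to\rho$.
Since $L(\sqrt t)=O(\log n)=o(A)$, the divergence $B$ is asymptotic to the right-hand side of Eq.~(\ref{eq:quadratic}).

The conditional means of $\x$ under $P_n$ and $Q_n$ agree, and $tp\to\infty$.
Therefore
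\begin{align}
 D=\frac12f\Bigl(\frac{1+\kappa p}{1+tp}\Bigr)\sim\frac{\kappa}{2t}=\frac{aA}{2}.
\end{align}
Using $a=s^{-2}-1$, we find
\begin{align}
 B+D\sim\frac As\Bigl(\frac1s-1\Bigr)\sim H(\sqrt{1+a}-1).
\end{align}
Theorem~\ref{thm:price} gives the matching lower bound on $\Delta_k(P_n)$, and the proposition is proved.

\begin{thebibliography}{99}
\bibitem{Arai2025} T.~Arai. Identifiable factor analysis for mixed continuous and binary variables based on the Gaussian-Grassmann distribution. arXiv:2512.10804, 2025.
\bibitem{Olkin1961} I.~Olkin and R.~F.~Tate. Multivariate correlation models with mixed discrete and continuous variables. \emph{Annals of Mathematical Statistics}, 32:448--465, 1961.
\bibitem{Arai2022} T.~Arai. Factor analysis for a mixture of continuous and binary random variables. arXiv:2209.12147, 2022.
\bibitem{Kruis2016} J.~Kruis and G.~Maris. Three representations of the Ising model. \emph{Scientific Reports}, 6:34175, 2016.
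\bibitem{Montufar2011} G.~Mont\'ufar, J.~Rauh, and N.~Ay. Expressive power and approximation errors of restricted Boltzmann machines. In \emph{Advances in Neural Information Processing Systems 24}, 2011. arXiv:1406.3140.
\bibitem{Eldan2020} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020. arXiv:1811.11530.
\bibitem{Guttman1944} L.~Guttman. A basis for scaling qualitative data. \emph{American Sociological Review}, 9:139--150, 1944.
\bibitem{Balazs2018} M.~Bal\'azs and R.~Bowen. Product blocking measures and a particle system proof of the Jacobi triple product. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54, 2018. arXiv:1606.00639.
\bibitem{Jurek2004} Z.~J.~Jurek and M.~Yor. Selfdecomposable laws associated with hyperbolic functions. \emph{Probability and Mathematical Statistics}, 24, 2004.
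\bibitem{Andrews1974} D.~F.~Andrews and C.~L.~Mallows. Scale mixtures of normal distributions. \emph{Journal of the Royal Statistical Society B}, 36:99--102, 1974.
\bibitem{Welch1974} L.~R.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20:397--399, 1974.
\bibitem{Goyal2001} V.~K.~Goyal, J.~Kova\v{c}evi\'c, and J.~A.~Kelner. Quantized frame expansions with erasures. \emph{Applied and Computational Harmonic Analysis}, 10:203--233, 2001.
\bibitem{Vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Andrews1976} G.~E.~Andrews. \emph{The Theory of Partitions}. Addison-Wesley, 1976.
\bibitem{Apostol1990} T.~M.~Apostol. \emph{Modular Functions and Dirichlet Series in Number Theory}. Springer, second edition, 1990.
\end{thebibliography}

\end{document}
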